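# Exact Loss Thresholds for Distributed Event-based Control over a Common Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensor-actuator agents control a linear time-invariant plant with Gaussian noise and share data over a lossy bus. We determine when they can stabilize the plant in mean square. Couplings are arbitrary, packet sizes and input amplitudes are unlimited, and all causal protocols are admitted, including nonlinear ones that signal through the plant. For any i.i.d. pattern of link failures, stabilizability is equivalent to a finite least-squares inequality holding at some horizon. If in each step an agent receives either all packets or none, and knows which, the horizon can be eliminated. Each unstable fixed mode must then lie below a threshold given by a linear matrix inequality, and by an explicit rank formula if the receivers fail independently. If, in addition, all agents receive simultaneously with positive probability, these thresholds are attained by an event-based protocol that needs no synchronous averaging and uses the bus in an arbitrarily small fraction of the steps.

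**Keywords:** event-based control, distributed control, packet loss, fixed modes, networked control systems.

## 1 Introduction

Event-based control saves communication by letting agents stay silent while nothing unexpected happens. Trimpe (2015) developed this idea for agents that observe and actuate a coupled plant and are connected by a common bus. No agent needs to be able to detect or stabilize the plant alone. The stability proof assumes that differences between the agents' estimates are caused by bounded disturbances. As noted there, packet drops need not satisfy this assumption, and they are treated by simulation.

This leaves two basic questions. How much loss can the architecture tolerate under the best protocol? Does event-based communication reduce this tolerance?

Two effects make the first question hard. An agent that receives a packet does not know who else received it, so a correction may be applied twice or not at all. Also, one agent's input may reach another agent's sensor, so the plant is a second communication network.

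We prove three results.

1. For arbitrary i.i.d. link failures, the search over all protocols reduces exactly to a sequence of finite least-squares problems (Theorem 1).
2. For receiver outages, where an agent gets all packets of a step or none, we obtain the exact threshold of every mode (Theorem 2).
3. For receiver outages in which all agents sometimes receive together, event-based communication attains these thresholds at arbitrarily small average rate (Theorem 3).

The answer is short for a simple eigenvalue $\lambda$ that cannot be stabilized without the bus, and independent outages of positive probability. Let $H$ be the set of agents that receive in one step. Call a set *coordinated* if it is empty, or if all its members can signal through the plant to one agent that can actuate $\lambda$. Every agent can signal to itself. The mode can be stabilized if and only if
$$|\lambda|^2\,\Pr(H=\emptyset \mid H\text{ is coordinated})<1 .$$

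### 1.1 Related work

Muehlebach and Trimpe (2018) give sufficient conditions under which the estimator resets of Trimpe (2015) can be omitted. They also model losses as bounded disturbances, which they justify for sufficiently rare drops.

Decentralized stabilization without a network goes back to Wang and Davison (1973). Signaling through the plant was used by Kobayashi et al. (1978) and Anderson and Moore (1981). Gong and Aldeen (1997) showed that general controllers fail exactly when a *quotient fixed mode* is unstable. This corresponds to the case of Theorem 2 in which every packet is lost.

Critical loss probabilities for a single loop are surveyed by Schenato et al. (2007). Gupta et al. (2009) obtain exact conditions for two sensors and one controller. The closest works treat particular multi-controller structures. Liu and Gupta (2017) study decentralized systems with analog erasure links. Ouyang et al. (2018) find critical probabilities for local controllers and a remote controller with perfect downlinks and acknowledgments. We know of no published exact condition for an arbitrary plant with an arbitrary number of sensor-actuator agents.

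Several of our tools are borrowed:

- Views are the full-information protocols of distributed computing.
- The linear projection in the converse is in the spirit of Radner (1962).
- Lemma 2 uses the Hoeffding decomposition. Its passage between rank inequalities and inner products parallels King (1994) and Bennett et al. (2008).
- Lemma 3 is a greedy construction of Sidon type.
- Reading silence as bounded data is the device of Trimpe (2015).

### 1.2 Notation

We write $\mathbb N_N=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $M^+$ for the pseudoinverse. For $P\succeq0$, $|z|_P^2=z^*Pz$. The letter $c$ denotes positive constants that may change between occurrences. An eigenvalue is unstable if $|\lambda|\ge1$.

## 2 Preliminaries and Problem Formulation

### 2.1 Networked control system

The plant has state $x(k)\in\mathbb R^n$ and $N\ge2$ agents:
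$$x(k+1)=Ax(k)+\sum_{i}B_iu_i(k)+v(k),\qquad y_i(k)=C_ix(k)+w_i(k).\tag{1}$$
An agent may have no sensor or no actuator.

In step $k$, each agent measures and may broadcast a packet. Let $\Gamma(k)$ be the set of working links. Agent $j$ learns which links $(i,j)$ are in $\Gamma(k)$ and receives any packets sent on them. It then applies $u_j(k)$.

**Assumption 1.** The collective pairs $(A,B)$ and $(A,C)$ are stabilizable and detectable. The sequences $v$, $w$ and $\Gamma$ are i.i.d. The noises are zero-mean Gaussian, and $v(k)$ has covariance $\Sigma\succ0$. The state $x(0)$ has finite second moment. All these objects are mutually independent.

Assumption 1 holds throughout. The next assumption is used only where stated.

**Assumption 2 (receiver outages).** There are i.i.d. sets $H(k)\subseteq\mathbb N_N$ of *listeners* such that $\Gamma(k)=\{(i,j): j\in H(k),\ i\ne j\}$.

The law of $H(k)$ is arbitrary. For $N=2$, Assumption 2 is no restriction.

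### 2.2 Links through the plant

Let $R_i=[B_i,AB_i,\dots,A^{n-1}B_i]$, and let $O_i$ be the observability matrix of $(A,C_i)$. Define
$$d_{ij}=\min\{d\ge1: C_jA^{d-1}B_i\neq0\}\in\{1,\dots,n,\infty\}.$$
There is a *plant link* from $i$ to $j$ if $d_{ij}<\infty$. Write $i\preceq j$ if $i=j$ or a path of plant links leads from $i$ to $j$, and put $\mathcal P_j=\{i:i\preceq j\}$. Then
$$O_jR_i=0\quad\text{unless } i\preceq j.\tag{2}$$

### 2.3 Problem statement

A *protocol* specifies every packet and input as a measurable function of what the agent has observed so far. It may also use independent common randomness. Agents are synchronized, and packets may have any size. There are no free acknowledgments, but acknowledgments can be sent as ordinary packets.

The system is *stabilizable over the bus* if some protocol achieves
$$\sup_k\mathbb E\big(|x(k)|^2+|u(k)|^2\big)<\infty .$$
We seek necessary and sufficient conditions for this property.

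## 3 Key Ideas: Cancelling a Known Error

We first study an idealized problem without dynamics or noise. Section 4 shows that it governs the full problem under Assumption 2.

### 3.1 Idealized scenario

Let $\mathcal X\ne\{0\}$ be a finite-dimensional complex space with subspaces $U_1,\dots,U_N$. An error $z\in\mathcal X$ is to be cancelled. In each round, the listeners $H$ learn the current error. Agent $j$ finds out which members of $\mathcal P_j$ listened. If at least one did, it may add a vector from $U_j$. A *correction* is thus a function
$$\Delta(H)=\sum_j\Delta_j(H\cap\mathcal P_j),\qquad \Delta_j(\cdot)\in U_j,\quad \Delta_j(\emptyset)=0.\tag{3}$$

A *correction sequence* is a sequence of square matrices $Z_t=Z_{t-1}+\Delta^{(t)}(H(t))$ with deterministic $Z_0$. Each column of $\Delta^{(t)}$ is a correction that may depend on $H(1),\dots,H(t-1)$.

For $P\succeq0$, define $\mathcal T(P)\succeq0$ by the least-squares problem
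$$z^*\mathcal T(P)z=\min_\Delta\mathbb E\,|z+\Delta(H)|_P^2 .$$
A minimizer can be chosen linear in $z$. The map $\mathcal T$ is monotone and positively homogeneous, hence continuous on positive definite matrices. Also $\mathcal T(P)\preceq P$. Set
$$\nu=\sup\{\mu>0:\ \mu\,\mathcal T(P)\prec P\text{ for some }P\succ0\}\in[1,\infty].\tag{4}$$
For fixed $\mu$, the condition in (4) is a linear matrix inequality. To see this, write $\Delta_j=L_j(\cdot)z$, use the variables $P^{-1}$ and $L_j(\cdot)P^{-1}$, and take a Schur complement.

### 3.2 Optimal decay rate

**Lemma 1.**

(a) For $0<\mu<\nu$, some correction sequence with $Z_0=I$ satisfies $\mathbb E\|Z_T\|^2\le c\mu^{-T}$ for all $T$.

(b) If $\nu<\infty$, there is a nonzero $P\succeq0$ with $P\preceq\nu\mathcal T(P)$. Every correction sequence with invertible $Z_0$ satisfies $\mathbb E\|Z_T\|^2\ge c\,\nu^{-T}\|Z_0^{-1}\|^{-2}$, with $c$ independent of $T$ and of the sequence.

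*Proof.* (a) Take $P$ as in (4) and apply the minimizing correction in every round.

(b) Let $\mu<\nu$. The iteration $P\mapsto I+\mu\mathcal T(P)$, started at zero, is increasing. It is bounded by a multiple of any strict solution in (4). Its limit satisfies $P_\mu=I+\mu\mathcal T(P_\mu)$.

It follows that $\mu\mathcal T(P_\mu)\preceq(1-1/\|P_\mu\|)P_\mu$. By the definition of $\nu$, this forces $\|P_\mu\|\to\infty$ as $\mu\uparrow\nu$.

Let $P$ be a limit point of $P_\mu/\|P_\mu\|$. The function $P\mapsto z^*\mathcal T(P)z$ is an infimum of linear functions, so it is upper semicontinuous. Hence $P\preceq\nu\mathcal T(P)$.

Conditioning round by round now gives
$$\mathbb E\operatorname{tr}(Z_T^*PZ_T)\ge\nu^{-T}\operatorname{tr}(Z_0^*PZ_0)\ge\nu^{-T}\|Z_0^{-1}\|^{-2}\operatorname{tr}P.\qquad\square$$

### 3.3 Independent receivers

Put $U_\emptyset=\mathcal X$. For $S\neq\emptyset$, let $U_S$ be the sum of those $U_j$ for which $S\subseteq\mathcal P_j$.

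**Lemma 2.** Suppose the events $\{i\notin H\}$ are independent, with probabilities $p_i\in(0,1]$. Then
$$\nu=\min_{Q\neq0}\frac{\mathbb E\dim(QU_H)}{\Pr(H=\emptyset)\operatorname{rank}Q},\tag{5}$$
where $Q$ ranges over linear maps on $\mathcal X$.

*Proof.* Let
$$\sigma_S=\prod_{i\in S}\frac{1-p_i}{p_i}=\frac{\Pr(H=S)}{\Pr(H=\emptyset)},$$
and consider only sets with $\sigma_S>0$. Put $\chi_i=1$ if $i\notin H$, and $\chi_i=-p_i/(1-p_i)$ otherwise. The products $\chi_S=\prod_{i\in S}\chi_i$ are orthogonal, equal $1$ at $H=\emptyset$, and satisfy $\mathbb E\chi_S^2=1/\sigma_S$.

Expand each $\Delta_j$ in the functions $\chi_S$ with $S\subseteq\mathcal P_j$. This writes $z+\Delta(H)$ as $\sum_S\chi_Sb_S$, with $b_S\in U_S$ and $\sum_Sb_S=z$. Every such sum arises: split $b_S=\sum_jb_{j,S}$ and take $\Delta_j=\sum_{S\ne\emptyset}(\chi_S-1)b_{j,S}$. Therefore
$$z^*\mathcal T(P)z=\min\Big\{\sum_S|b_S|_P^2/\sigma_S:\ b_S\in U_S,\ \sum_Sb_S=z\Big\}.$$

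Work in $\mathcal X/\ker P$ with the inner product given by $P$. Let $\Pi_S$ be the orthogonal projector onto the image of $U_S$, and let $W=\sum_S\sigma_S\Pi_S$. The minimum is attained at $b_S=\sigma_S\Pi_SW^{-1}z$ and equals $\langle z,W^{-1}z\rangle_P$.

Suppose $P\succ0$ and $\mu\mathcal T(P)\prec P$. Then $W\succ\mu I$. With $\Pi$ the orthogonal projector onto $(\ker Q)^\perp$,
$$\mu\operatorname{rank}Q<\operatorname{tr}(\Pi W)\le\sum_S\sigma_S\operatorname{rank}(\Pi\,\Pi_S)=\sum_S\sigma_S\dim(QU_S).$$
So $\nu$ is finite and at most the right side of (5).

For the matrix $P$ of Lemma 1(b), we have $W\preceq\nu I$. Taking traces shows that the ratio in (5) is at most $\nu$ for $Q=P$. $\square$

## 4 Distributed Stabilization with Packet Loss

We return to the plant (1). Sections 4.1–4.3 allow arbitrary link failures.

### 4.1 What an agent can know

Consider $T$ consecutive steps, numbered $t=1,\dots,T$, with link pattern $\omega=(\Gamma(1),\dots,\Gamma(T))$. The *views* of agent $j$ before and after reception are defined recursively. The initial view $V_j(0)$ is the name $j$, and
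$$V_j^-(t)=\Big(V_j(t-1),\ \big(V_i(t-d_{ij})\big)_{i\ne j,\ d_{ij}<t}\Big),\qquad
V_j(t)=\Big(V_j^-(t),\ \big(i,V_i^-(t)\big)_{(i,j)\in\Gamma(t)}\Big).$$
Views are functions of $\omega$ and take finitely many values. Let $I_j$ be the set of agents $i$ whose initial view occurs in $V_j(T)$.

Let $\mathcal K_T$ be the linear space of matrix functions
$$K(\omega)=\sum_jK_j(\omega),\qquad K_j(\omega)=\sum_{i\in I_j}R_j\,Y_{ji}\big(V_j(T)\big)\,O_i,\tag{6}$$
where the $Y_{ji}$ are arbitrary real matrix functions of the view. Define
$$e_T=\min_{K\in\mathcal K_T}\mathbb E\|A^T+K(\omega)\|^2 .$$
Here and below, $A^T$ is the $T$-th power of $A$. Computing $e_T$ is a finite least-squares problem.

### 4.2 Signaling through the plant

To build their views, all agents must use the plant links simultaneously, despite interference and noise. The following code makes this possible.

**Lemma 3.** Let $g_{\rho\kappa}$ be vector gains from senders $\kappa=1,\dots,r$ to finitely many receivers $\rho$, and let $\Lambda\ge1$. There are real numbers $a_\kappa(m)$, $m\ge1$, with $|a_\kappa(m)|\le c\Lambda m^{2r+1}$ and the following property. From
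$$\sum_\kappa g_{\rho\kappa}\,a_\kappa(m_\kappa)+\eta,$$
receiver $\rho$ can form estimates $\hat m_\kappa\geq1$ of all $m_\kappa$ with $g_{\rho\kappa}\ne0$, such that $\hat m_\kappa\neq m_\kappa$ implies $\hat m_\kappa\le2|\eta|/\Lambda$.

*Proof.* Consider a receiver and two message tuples that differ at some sender with nonzero gain. Let $\bar m$ be the largest entry of either tuple at such senders. We require the two noiseless sums to be at least $\Lambda\bar m$ apart.

Choose the numbers $a_\kappa(m)$ in lexicographic order of $(m,\kappa)$. Common entries cancel in the difference of the two sums, and every remaining number occurs once. Assign the requirement to the remaining number that is chosen last.

Then $a_\kappa(m)$ is subject to at most $cm^{2r}$ requirements, each excluding an interval of length at most $c\Lambda m$. So it can be chosen within the stated bound.

Distinct sums are $\Lambda$-separated, so a sum nearest to the received signal exists. It lies within $2|\eta|$ of the true sum, which gives the claim. $\square$

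### 4.3 Stability result for arbitrary link failures

**Theorem 1.** Under Assumption 1, the following are equivalent:

(i) The system is stabilizable over the bus.

(ii) $e_T\to0$ as $T\to\infty$.

(iii) $\|A^{2n}\|^2e_T<1$ for some $T$.

*Proof.* Clearly (ii) implies (iii).

**(i) implies (ii).** Fix $k\ge T$ and put $z=v(k-T)$. Number the steps $k-T+1,\dots,k$ as $t=1,\dots,T$. Let $\mathcal O$ collect all primitive random variables other than $z$ and $\omega$. In this window,
$$y_j(t)=C_jA^{t-1}z+\sum_i\sum_{1\le s\le t-d_{ij}}C_jA^{t-1-s}B_iu_i(s)+(\text{a function of }\mathcal O).$$
By induction on $t$, everything that agent $j$ has observed is a function of $\mathcal O$, its current view, and the vectors $O_iz$ for the agents $i$ whose initial view it contains. Consequently
$$x(k+1)=A^Tz+\sum_jf_j+(\text{a function of }\mathcal O),$$
where $f_j\in\operatorname{im}R_j$ is square integrable. It is a function of $\mathcal O$, $V_j(T)$ and $(O_iz)_{i\in I_j}$.

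For any matrix $O$, Gaussianity gives $\mathbb E[z\mid Oz]=\Sigma O^\top(O\Sigma O^\top)^+Oz$. Hence $\mathbb E[f_jz^\top\mid\omega]=K_j(\omega)\Sigma$, with $K_j$ of the form (6). On views of probability zero we set $K_j=0$. Thus
$$\mathbb E[x(k+1)z^\top\mid\omega]=(A^T+K(\omega))\Sigma .$$

Given all link sets, the vectors $v(k-T)$, $T=1,\dots,k$, are independent. Bessel's inequality, followed by Jensen's inequality for the earlier link sets, yields
$$\mathbb E|x(k+1)|^2\ge\lambda_{\min}(\Sigma)\sum_{T=1}^ke_T .$$
So $\sum_Te_T<\infty$.

**(iii) implies (i).** Let $K$ attain $e_T$, and let $\epsilon\in(0,1]$. The protocol works in blocks of $2n+T$ steps. Let $x$ and $x^+$ be the states at the start of this block and the next. Let $\zeta$ collect the noises in the block, and let $\omega$ be the link pattern of its middle $T$ steps. Then $x$, $\zeta$ and $\omega$ are independent.

*Observation ($n$ steps).* All inputs are zero. Agent $i$ stacks its measurements into a vector $o_i$, which equals $O_ix$ plus a linear function of $\zeta$. It rounds each entry toward zero on the grid $\{0\}\cup\{\pm(1+\epsilon)^l:l\ge0\}$. The resulting *datum* $\tilde o_i$ satisfies $|\tilde o_i|\le|o_i|$ and $|\tilde o_i-o_i|\le\epsilon|o_i|+c$.

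*Exchange ($T$ steps).* The agents build the views of Section 4.1, with each initial view carrying its datum. In step $t$, agent $i$ sends $V_i^-(t)$ over the bus and $V_i(t)$ through the plant, as follows.

A *message* is a possible value of $V_i(t)$ together with data for the initial views in it. Number the messages in increasing order of the largest modulus of a data entry. Since the grid is geometric:

- message $m$ has entries of modulus at most $\exp(c_\epsilon m)$;
- a message with entries of modulus at most $b$ has number at most $(c_\epsilon\log(2+b))^{c_\epsilon}$.

Choose a vector $\beta_i$ with $C_jA^{d_{ij}-1}B_i\beta_i\ne0$ for all $j$ with $d_{ij}<\infty$. A generic vector will do. To send message $m$, agent $i$ applies $u_i(t)=\beta_i\,a_{(i,t)}(m)$.

By the Cayley–Hamilton theorem, the free response in $y_j(t)$ is a linear function of $O_jx$. Agent $j$ subtracts the same function of $o_j$. What remains has the form in Lemma 3, with senders $(i,s)$, receivers $(j,t)$ and $|\eta|\le c|\zeta|$. Sender $(i,t-d_{ij})$ has nonzero gain at receiver $(j,t)$, as the recursion for the views requires. An agent whose decoded information is invalid or inconsistent substitutes a fixed view with zero data.

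No decoding error occurs if $|\zeta|<\Lambda/c$. If $\Lambda$ is large enough in terms of $\epsilon$, every wrongly decoded message has entries of modulus at most $\exp|\zeta|$.

*Actuation ($n$ steps).* Agent $j$ chooses its inputs so that the total contribution to $x^+$ of all its inputs in the block is
$$A^{2n}\sum_{i\in I_j}R_jY_{ji}\,\tilde o_i .$$
This is possible because this vector and the effect of the agent's signals both lie in $\operatorname{im}R_j$. In particular, the signals are undone.

We obtain
$$\big|x^+-A^{2n}(A^T+K(\omega))x\big|\le c\big(\epsilon+\mathbf 1_{\{|\zeta|\ge\Lambda/c\}}\big)|x|+c\exp|\zeta|,\tag{7}$$
with $c$ independent of $\epsilon$ and $\Lambda$. Choose $\epsilon$ small and then $\Lambda$ large. By (iii) and independence,
$$(\mathbb E|x^+|^2)^{1/2}\le\gamma\,(\mathbb E|x|^2)^{1/2}+c\qquad\text{for some }\gamma<1 .$$

Signal amplitudes are polylogarithmic in the data. Hence all inputs and states within a block are bounded by a constant times $|x|+\exp|\zeta|$. This proves (i). $\square$

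Condition (iii) is a finite certificate of stabilizability, but no single horizon certifies failure. We now remove the horizon under Assumption 2.

### 4.4 Modes that need the bus

Fix an unstable eigenvalue $\lambda$, with generalized eigenspace $X_\lambda\subseteq\mathbb C^n$ and spectral projector $\Pi_\lambda$. In this subsection, $A$ and $O_i$ are restricted to $X_\lambda$, and $R_i$ stands for $\Pi_\lambda R_i$. Since $\Pi_\lambda$ is a polynomial in $A$, (2) remains valid. The relation $\preceq$ is still that of the full plant.

Group the agents into the equivalence classes of $\preceq$. Number the classes $\alpha=1,\dots,q$ so that $\alpha\preceq\beta$ implies $\alpha\le\beta$. Let $R_\alpha$ and $O_\alpha$ collect the matrices of class $\alpha$. Define
$$E_\alpha=R_\alpha(O_\alpha R_\alpha)^+O_\alpha,\qquad F_\lambda=(I-E_q)\cdots(I-E_1).$$
Put $\mathcal R_\emptyset=X_\lambda$ and
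$$\mathcal R_S=\sum_{j:\,S\subseteq\mathcal P_j}\operatorname{im}R_j\qquad(S\ne\emptyset).$$
Let $\mathcal G$ be the span of all matrices $R_jYO_i$ with $i\preceq j$. These are the operations that can be carried out without the bus.

**Lemma 4.** Write $F=F_\lambda$.

(a) $F$ is a projector, $I-F\in\mathcal G$, and $\operatorname{rank}F=\dim X_\lambda-\sum_\alpha\operatorname{rank}(O_\alpha R_\alpha)$.

(b) Each $\mathcal R_{\{j\}}$ is invariant under $A$ and $\mathcal G$.

(c) For $G\in\mathcal G$, the map $F(A^T+G)F$ on $\operatorname{im}F$ has no eigenvalue other than $\lambda^T$.

*Proof.* By (2) and transitivity, $\mathcal G$ is closed under products and (b) holds. Also $A\mathcal G\subseteq\mathcal G$ and $\mathcal GA\subseteq\mathcal G$. Each $E_\alpha$ lies in $\mathcal G$, so $I-F\in\mathcal G$.

We have $E_\alpha^2=E_\alpha$, and $E_\alpha E_\beta=0$ for $\beta>\alpha$. Therefore $E_\alpha F=0$ for all $\alpha$, and so $F^2=F$.

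Let $J\in\mathbb C[A]+\mathcal G$. By (b) and (2), $E_\alpha JE_\beta=0$ for $\beta>\alpha$. Expanding $F$ and using cyclicity of the trace gives
$$\operatorname{tr}(FJ)=\operatorname{tr}J-\sum_\alpha\operatorname{tr}(E_\alpha J).\tag{8}$$
The choice $J=I$ gives the rank formula.

We claim that (8) vanishes on the ideal $\mathcal J=(A-\lambda I)\mathbb C[A]+\mathcal G$. It suffices to check two kinds of elements.

- Let $J=R_\beta YO_\gamma$ for classes $\gamma\preceq\beta$. If $\gamma\neq\beta$, every term in (8) is zero by (2). If $\gamma=\beta$, only $\alpha=\beta$ contributes to the sum. Its contribution is $\operatorname{tr}J$, because $O_\beta E_\beta R_\beta=O_\beta R_\beta$.
- Let $J=(A-\lambda I)^l$ with $l\ge1$. On $\operatorname{im}R_\alpha$, the map $E_\alpha$ is a projector with kernel $\operatorname{im}R_\alpha\cap\ker O_\alpha$. Both spaces are $J$-invariant. So $\operatorname{tr}(E_\alpha J)$ is the trace of the nilpotent map that $J$ induces on their quotient. Again every term in (8) is zero.

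The matrix $F(A^T+G-\lambda^TI)F$ and all its powers lie in $\mathcal J$, and they are unchanged by left multiplication with $F$. All these powers therefore have trace zero. The matrix is thus nilpotent, which proves (c). $\square$

Call $\lambda$ *fixed* if $F_\lambda\ne0$. A simple eigenvalue is fixed exactly when no class both reaches and observes it. For a fixed $\lambda$, let $\nu_\lambda$ be the number (4) for
$$\mathcal X=\operatorname{im}F_\lambda,\qquad U_j=F_\lambda\mathcal R_{\{j\}} .$$
By Lemma 4, $U_j\subseteq\mathcal R_{\{j\}}$. By transitivity, $U_S=F_\lambda\mathcal R_S$.

### 4.5 Stability result for receiver outages

**Theorem 2.** Under Assumptions 1 and 2, the system is stabilizable over the bus if and only if
$$|\lambda|^2<\nu_\lambda\quad\text{for every unstable fixed eigenvalue }\lambda.\tag{9}$$
If the agents miss the bus independently with probabilities $p_i\in(0,1]$, then (9) is equivalent to
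$$\mathbb E\dim(Q\mathcal R_H)>|\lambda|^2\,\Pr(H=\emptyset)\operatorname{rank}Q\tag{10}$$
for every unstable $\lambda$ and every nonzero linear map $Q$ on $X_\lambda$ with $Q=QF_\lambda$.

*Proof.* The second statement follows from Lemma 2. By Theorem 1, it remains to show that (9) is equivalent to $e_T\to0$.

**Necessity.** Let $\lambda$ be unstable and fixed, with $\nu_\lambda<\infty$, and write $F=F_\lambda$. For a minimizer $K\in\mathcal K_T$, define
$$M(\omega)=F\,\Pi_\lambda(A^T+K(\omega))F\quad\text{on }\operatorname{im}F .$$
Then $\mathbb E\|M\|^2\le ce_T$. Fix $T$ so large that $\theta:=\mathbb E\|M\|^2<1$.

Let $\omega^t$ be the pattern that agrees with $\omega$ up to round $t$ and has no listeners afterwards. Under $\omega^t$, views travel only along plant links after round $t$. Hence $V_j(T)$ depends on $H(t)$ only through $H(t)\cap\mathcal P_j$.

It follows that $K_j(\omega^t)-K_j(\omega^{t-1})$ is a function of the earlier rounds and of $H(t)\cap\mathcal P_j$. It vanishes when this set is empty, and its columns lie in $\operatorname{im}R_j$. Thus $M(\omega^0),\dots,M(\omega^T)$ is a correction sequence.

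Under $\omega^0$ we have $I_j\subseteq\mathcal P_j$. So $D:=M(\omega^0)$ has the form in Lemma 4(c), and $\lambda^T$ is its only eigenvalue. By Lemma 4(b), $DU_j\subseteq U_j$.

Now take $m$ independent patterns $\omega_1,\dots,\omega_m$. At round $t$ of the $l$-th pattern, consider
$$D^{m-l}\,M(\omega_l^t)\,M(\omega_{l-1})\cdots M(\omega_1).$$
Since $D$ preserves each $U_j$, these matrices form a correction sequence of length $mT$. It starts at $D^m$ and ends at $M(\omega_m)\cdots M(\omega_1)$. Lemma 1(b) gives
$$\theta^m\ge c\,\nu_\lambda^{-mT}\|D^{-m}\|^{-2}.$$
Take $m$-th roots and use $\|D^{-m}\|^{1/m}\to|\lambda|^{-T}$. This yields $(|\lambda|^2/\nu_\lambda)^T\le\theta<1$.

**Sufficiency.** For each unstable fixed $\lambda$, choose $\mu_\lambda$ with $|\lambda|^2<\mu_\lambda<\nu_\lambda$. Take the sequence of Lemma 1(a), multiplied on the right by $F_\lambda$, and call it $Z_t^\lambda$. Thus $Z_0^\lambda=F_\lambda$. For the other unstable eigenvalues, put $Z_t^\lambda=0$. With $T'=T+nN$, let
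$$K=A^{T'}\sum_{|\lambda|\ge1}(Z_T^\lambda-I)\Pi_\lambda.\tag{11}$$

We check that $K$ has the form (6) at horizon $T'$, with complex coefficients. The last $nN$ rounds carry $V_i(T)$ through the plant to every agent $l\succeq i$. So the term $F_\lambda-I\in\mathcal G$ is admissible.

Next consider the increment $\Delta_j^{(t)}$. Its columns lie in $\mathcal R_{\{j\}}$, so it can be split among the agents $l\succeq j$. Each of them knows $H(t)\cap\mathcal P_j$. If this set is empty, the increment is zero.

Otherwise, some member of $\mathcal P_j$ received $V_i^-(t)$ from all other agents. Agent $l$ then knows $H(1),\dots,H(t-1)$, and $I_l=\mathbb N_N$. By detectability, the rows of $\Pi_\lambda$ lie in the joint row space of the $O_i$. So the increment is admissible too.

Therefore $\operatorname{Re}K\in\mathcal K_{T'}$. The matrix $A^{T'}+K$ equals $A^{T'}$ on the stable subspace and $A^{T'}Z_T^\lambda$ on $X_\lambda$. The mean square of the latter is at most a polynomial in $T$ times $(|\lambda|^2/\mu_\lambda)^T$. Hence $e_{T'}\to0$. $\square$

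For a simple fixed eigenvalue, $\dim\mathcal R_H$ is $1$ if $H$ is coordinated and $0$ otherwise. So (10) reduces to the formula in Section 1. The thresholds depend on which plant links exist, but not on their delays or on the noise levels.

**Remark 1.** Suppose each link $(i,j)$ fails independently with probability $p_{ij}\in(0,1)$. Then (10) is sufficient with $p_j=1-\prod_{i\ne j}(1-p_{ij})$, since agents can discard incomplete rounds. It is necessary with $p_j=\prod_{i\ne j}p_{ij}$, since listeners can simulate individual losses. The two conditions coincide for $N=2$.

## 5 Distributed Event-based Control

The protocol above uses the bus almost all the time. We now show that this is unnecessary.

Assume (9), and let $\pi_0=\Pr(H=\mathbb N_N)>0$. Let $\Pi_{\mathrm u}$ be the spectral projector onto the unstable subspace.

Stabilizability of $(A,B)$ gives $\sum_jU_j=\operatorname{im}F_\lambda$. So the identity on this space can be written as $\sum_jL_j$, with $\operatorname{im}L_j\subseteq U_j$. Append to each sequence $Z_t^\lambda$ one round with the correction $-\sum_{j\in H}L_jz$. This increases the mean square by at most a constant factor. If all agents listen in that round, the result is zero.

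Define $K$ as the real part of (11) for the extended sequences, with $T'=T+1+nN$. Fix $T$ so large that
$$\|A^{2n+1}\|^2\,\mathbb E\|A^{T'}+K\|^2<1 .$$
Since $K=\Pi_{\mathrm u}K\Pi_{\mathrm u}$, each agent can project its net action by $\Pi_{\mathrm u}$. It can also replace $o_i$ by a linear function $o_i'$ of $o_i$ that equals $O_i\Pi_{\mathrm u}x$ plus noise.

**Algorithm 1** (one block on agent $i$, with threshold $\delta$).

1. *Observation, $n$ steps.* Apply zero input and form $o_i'$.
2. *Event trigger, one step.* Transmit if and only if $|o_i'|\ge\delta$. Become *active* on transmitting or receiving a packet. The datum is the rounded $o_i'$ if the agent is active, and zero otherwise.
3. *Bus exchange, $T+1$ steps.* Transmit the datum and the local record of this phase if and only if the agent is active or has received a packet. When listening, read another agent's silence as "datum zero, has not listened yet".
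4. *Plant exchange, $nN$ steps.* Forward the records through the plant, using Lemma 3.
5. *Actuation, $n$ steps.* Undo the signals and apply this agent's share of $A^{2n+1}K$ to the data. Then clear the memory.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\Pr(H=\mathbb N_N)>0$, and suppose the system is stabilizable over the bus. For all sufficiently large $\delta$, Algorithm 1 with suitable $\epsilon$ and $\Lambda$ stabilizes it. The long-run expected fraction of steps in which any packet is sent is at most $c/\log\delta$, with $c$ independent of $\delta$.

*Proof.* Take $\epsilon=1/\delta$. Take $\Lambda$ large enough for (7), and so large that no decoding error occurs when $|\zeta|\le\sqrt\delta$.

*Stability.* Suppose some trigger fires. An active agent then transmits in every round of phase 3. A silent agent is therefore inactive and has not listened earlier in this phase, so silence is read correctly. The agents thus have all the information that (11) uses.

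If no trigger fires, the bus stays silent and all data are zero. Without decoding errors, the net actions are then zero.

In both cases, the agents apply $K(\omega)$ to data that have been changed by at most $\delta$ through censoring. So (7) holds with $A^{2n+1}(A^{T'}+K)$ in place of $A^{2n}(A^T+K)$, and with an additional term $c\delta$. Stability follows as before.

*Rate.* Put $\Phi=\log(1+|\Pi_{\mathrm u}x|)$ at the start of a block, and let $\Phi^+$ be its next value. In every block, $|\Pi_{\mathrm u}x^+|\le c(|\Pi_{\mathrm u}x|+\exp|\zeta|)$. Hence
$$\Phi^+\le\Phi+c+|\zeta| .$$

Let $\mathcal E$ be the event that a trigger fires and $|\zeta|\le\sqrt\delta$. For large $\delta$, it implies $|\Pi_{\mathrm u}x|\ge\delta/c$.

Independently of $\mathcal E$, with probability $\pi_0^2$ all agents listen both in phase 2 and in the last round of phase 3. If this happens together with $\mathcal E$, no datum is censored and $(A^{T'}+K)\Pi_{\mathrm u}=0$. Then
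$$1+|\Pi_{\mathrm u}x^+|\le c\big(\epsilon|\Pi_{\mathrm u}x|+1+|\zeta|\big)\le c\,\delta^{-1/2}|\Pi_{\mathrm u}x| .$$
Consequently
$$\mathbb E\Phi^+\le\mathbb E\Phi+c-\tfrac12\pi_0^2\Pr(\mathcal E)\log\delta .$$

Sum over the blocks and use $\Phi\ge0$. The long-run expected fraction of blocks with a trigger is at most $c/\log\delta+\Pr(|\zeta|>\sqrt\delta)$. The second term is exponentially small in $\delta$, and all other blocks are silent. $\square$

No estimate is carried from one block to the next. Differences between agents therefore cannot accumulate, and no synchronous averaging is needed.

## 6 Illustrative Examples

In both examples, agent 0 has a sensor and no actuator. Unless stated otherwise, agents miss the bus independently with probability $p\in(0,1)$. We write $s=(1-p)/p$.

### 6.1 Redundant actuators

Let
$$x_1(k+1)=3x_1(k)+u_1(k)+u_2(k)+u_3(k)+v_1(k),\qquad y_0=x_1+w_0 .$$
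Agents 1 to 3 have no sensors, and agent 3 never hears the bus. Formula (5) gives $\nu=1+2s$. The system is therefore stabilizable exactly when $p<1/5$.

With one listening actuator, the limit would be $1/9$. If it sufficed that some actuator hears the bus, the limit would be $1/3$. The gap between $1/5$ and $1/3$ is the cost of not knowing who else has heard, and no protocol removes it.

Now add a stable state $x_2(k+1)=u_1(k)+u_2(k)+v_2(k)$, measured by agent 3. This agent still neither hears the bus nor observes the unstable mode. But the set $\{1,2\}$ is now coordinated, so $\nu=(1+s)^2$ and the limit rises to $p<1/3$. Stable dynamics can thus change the loss threshold of an unstable mode.

### 6.2 A repeated mode

Let $A=\lambda I_2$ with $|\lambda|\ge1$, and let agent 0 measure the full state. Three agents without sensors actuate along pairwise independent directions.

In (5), maps $Q$ of rank one give at least $1+2s$, while $Q=I$ gives $1+\tfrac32s$. The exact condition is
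$$p<\frac{3}{1+2\lambda^2}.$$
Testing one eigenvector at a time would overestimate the tolerable loss.

## 7 Concluding Remarks

Under receiver outages, the loss that a common-bus control system can tolerate is determined by its unstable fixed modes, by the subspaces the agents can actuate, and by which groups of listeners can reconcile their actions through the plant. When all agents sometimes listen together, event-based communication at an arbitrarily low rate tolerates as much loss as any protocol.

These results concern feasibility. The protocols use long blocks and large signaling inputs, and they do not emulate a prescribed centralized design. For general link failures with three or more agents, Theorem 1 is exact, but we have not eliminated its horizon.

## References

B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automatic Control*, 26, 1981.

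J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17, 2008.

Z. Gong and M. Aldeen. Stabilization of decentralized control systems. *J. Mathematical Systems, Estimation, and Control*, 7, 1997.

V. Gupta, N. C. Martins, and J. S. Baras. Optimal output feedback control using two remote sensors over erasure channels. *IEEE Trans. Automatic Control*, 54, 2009.

A. D. King. Moduli of representations of finite dimensional algebras. *Quarterly J. Mathematics*, 45, 1994.

H. Kobayashi, H. Hanafusa, and T. Yoshikawa. Controllability under decentralized information structure. *IEEE Trans. Automatic Control*, 23, 1978.

J. Liu and V. Gupta. On stabilization of decentralized systems across analog erasure links. *IEEE Trans. Automatic Control*, 62, 2017.

M. Muehlebach and S. Trimpe. Distributed event-based state estimation for networked systems: an LMI approach. *IEEE Trans. Automatic Control*, 63, 2018. arXiv:1707.01659.

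Y. Ouyang, S. M. Asghari, and A. Nayyar. Optimal infinite horizon decentralized networked controllers with unreliable communication. arXiv:1806.06497, 2018.

R. Radner. Team decision problems. *Annals of Mathematical Statistics*, 33, 1962.

L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry. Foundations of control and estimation over lossy networks. *Proceedings of the IEEE*, 95, 2007.

S. Trimpe. Distributed event-based state estimation. arXiv:1511.05223, 2015.

S.-H. Wang and E. J. Davison. On the stabilization of decentralized control systems. *IEEE Trans. Automatic Control*, 18, 1973.
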